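# A Short Convergence Proof for Asynchronous Stochastic Approximation and Q-Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give short proofs of Tsitsiklis' three theorems on asynchronous stochastic approximation: boundedness under a linear growth condition with slope less than one, convergence of bounded iterates for monotone nonexpansive mappings with a unique fixed point, and convergence for mappings that contract towards a point in a weighted maximum norm. The hypotheses are the original ones. They allow random Robbins–Monro stepsizes, unbounded delays, and martingale difference noise whose variance grows quadratically with the past iterates. The only outside result used is the supermartingale convergence theorem. Adding the uniqueness of solutions to Bellman's equation, we deduce the convergence of Q-learning for finite discounted problems and for stochastic shortest path problems under the standard assumptions, with costs of finite variance. This includes a short proof of the boundedness theorem of Yu and Bertsekas.

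## 1 Introduction

The purpose of this paper is to simplify the convergence theory that Tsitsiklis [T] developed for the Q-learning algorithm [WD]. That theory concerns iterations of the form

$$x_i := (1-\alpha)x_i+\alpha\big(F_i(x)+w_i\big),$$

in which components are updated at unrelated rates and from outdated values of $x$. Its main difficulty is a circularity: the noise $w_i$ is controlled only in terms of the iterates, and the iterates only in terms of the noise.

In [T], the circle is broken by dividing the noise by an auxiliary scale that jumps along a geometric grid. The average of the scaled noise is restarted at a late time, and an induction shows that the scale never jumps again. Convergence then takes two further inductions over shrinking boxes, one for monotone mappings and one for contractions, with a new restart of the noise for each box. The treatment in [BT2] follows the same plan, and the induction over boxes remains in use [CB].

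Other approaches cover parts of this theory. The rescaling argument of [JJS] treats contractions without delays, and [KV] treats contractions with memory. The elementary proof in [RA] develops the action-replay method of [WD] for discounted problems with bounded rewards. The differential equation method [BM] restricts the relative frequencies of the updates. Closest to our approach are [BC] and [C], which subtract a single averaged noise sequence from the iterates; see also [Wa]. These works concern synchronous iterations with deterministic stepsizes. In [C], noise that grows with the iterates is handled by an induction on moments or on high-probability events.

We make the same subtraction, and we retain from [T] the idea of measuring the noise against the largest iterate so far. The new step is to *average first and divide afterwards*. The running maximum of the iterates never decreases, so a change in it can only shrink the ratio of the averaged noise to that maximum. The classical supermartingale argument of [RS] therefore applies to this ratio and shows that it tends to zero, whatever the mapping $F$ and whether or not the iterates are bounded. We have not found this observation in the literature.

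Each of the three theorems then reduces to one inequality. Unbounded iterates would give $1\le\beta$, where $\beta<1$ is the growth rate of $F$. For a monotone mapping, the upper limit $\overline x$ of the iterates satisfies $\overline x\le F(\overline x)$. For a contraction, the limiting error $d$ satisfies $d\le\beta d$. The auxiliary scale, the restarts, and the sequences of boxes all disappear.

For undiscounted Q-learning with improper policies and costs of either sign, boundedness was left open in [T]. Yu and Bertsekas [YB] established it by interpreting auxiliary iterates as the costs of policies in perturbed decision problems; see also [Y]. We recover their result by comparing the iterates with two fixed vectors.

The model and the three general theorems are stated in Section 2. Section 3 proves two lemmas on averaging, from which the theorems are derived in Sections 4, 5, and 6. Q-learning is the subject of Section 7, and Section 8 closes with some remarks.

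## 2 Model and Assumptions

We use the model of [T] and keep its numbering of assumptions and theorems. Let $F=(F_1,\dots,F_n)$ map $\mathbb R^n$ into itself. For $t=0,1,\dots$ and each $i$, the iterates obey

$$x_i(t+1)=(1-\alpha_i(t))\,x_i(t)+\alpha_i(t)\big(F_i(x^i(t))+w_i(t)\big),\tag{1}$$

where

$$x^i(t)=\big(x_1(\tau^i_1(t)),\dots,x_n(\tau^i_n(t))\big),\qquad 0\le\tau^i_j(t)\le t.\tag{2}$$

The stepsize $\alpha_i(t)$ lies in $[0,1]$ and is zero when component $i$ is idle. The initial vector, the stepsizes, the integers $\tau^i_j(t)$, and the noise terms $w_i(t)$ may all be random.

**Assumption 1** *With probability 1, $\tau^i_j(t)\to\infty$ as $t\to\infty$, for all $i$ and $j$.*

**Assumption 2** *There is a filtration $\{\mathcal F(t)\}$, and there are constants $A,B\ge0$, such that for all $i$, $j$, and $t$:*

*a) $x(0)$ is $\mathcal F(0)$-measurable;*

*b) $w_i(t)$ is $\mathcal F(t+1)$-measurable;*

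*c) $\alpha_i(t)$ and $\tau^i_j(t)$ are $\mathcal F(t)$-measurable;*

*d) $E[w_i(t)\mid\mathcal F(t)]=0$;*

*e) $E[w_i^2(t)\mid\mathcal F(t)]\le A+B\max_j\max_{s\le t}|x_j(s)|^2$.*

As in [T], it is understood that $x(t)$ is $\mathcal F(t)$-measurable. This is automatic when $F$ is Borel measurable.

**Assumption 3** *There is a constant $C$ such that, with probability 1 and for every $i$,*

$$\sum_{t=0}^\infty\alpha_i(t)=\infty,\qquad\sum_{t=0}^\infty\alpha_i^2(t)\le C.$$

The remaining assumptions are alternative conditions on $F$. Inequalities between vectors are componentwise, and $e=(1,\dots,1)$. For a vector $v$ with positive components, we write $\|x\|_v=\max_i|x_i|/v_i$.

**Assumption 4**

*a) $F(x)\le F(y)$ whenever $x\le y$.*

*b) $F$ is continuous.*

*c) $F$ has exactly one fixed point, denoted by $x^*$.*

*d) $F(x)-re\le F(x-re)\le F(x+re)\le F(x)+re$ for all $x$ and all $r>0$.*

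**Assumption 5** *For some $x^*$, some positive vector $v$, and some $\beta\in[0,1)$,*

$$\|F(x)-x^*\|_v\le\beta\|x-x^*\|_v,\qquad\forall x\in\mathbb R^n.$$

**Assumption 6** *For some positive vector $v$, some $\beta\in[0,1)$, and some scalar $D$,*

$$\|F(x)\|_v\le\beta\|x\|_v+D,\qquad\forall x\in\mathbb R^n.$$

The following are the main results of [T].

**Theorem 1** *Under Assumptions 1, 2, 3, and 6, the sequence $x(t)$ is bounded with probability 1.*

**Theorem 2** *Under Assumptions 1, 2, 3, and 4, if $x(t)$ is bounded with probability 1, then $x(t)\to x^*$ with probability 1.*

**Theorem 3** *Under Assumptions 1, 2, 3, and 5, $x(t)\to x^*$ with probability 1.*

## 3 Preliminaries

The first lemma is deterministic and standard.

**Lemma 1** *Let $z(t+1)=(1-\alpha(t))z(t)+\alpha(t)g(t)$, where $\alpha(t)\in[0,1]$ and $\sum_t\alpha(t)=\infty$. Then:*

*a) $z(t+1)$ is a convex combination of $z(0),g(0),\dots,g(t)$;*

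*b) $\liminf g(t)\le\liminf z(t)\le\limsup z(t)\le\limsup g(t)$.*

**Proof:** Part (a) is immediate from the recursion. If $g(t)\le c$ for all $t\ge s$, then

$$z(t)-c\le(z(s)-c)\prod_{k=s}^{t-1}(1-\alpha(k)),\qquad t\ge s.$$

The product tends to zero, so $\limsup z(t)\le c$. This gives the last inequality of (b), and a change of sign gives the first. **q.e.d.**

The second lemma contains all the probability that we need. Its proof uses the fact that a nonnegative supermartingale has a finite limit with probability 1.

**Lemma 2** *Let $\alpha(t)\in[0,1]$ and $M(t)\ge1$ be $\mathcal F(t)$-measurable, with $M(t)$ nondecreasing, and let $w(t)$ be $\mathcal F(t+1)$-measurable. Suppose that, for some constants $K$ and $C$ and with probability 1,*

$$E[w(t)\mid\mathcal F(t)]=0,\qquad E[w^2(t)\mid\mathcal F(t)]\le KM^2(t),\qquad\sum_t\alpha(t)=\infty,\qquad\sum_t\alpha^2(t)\le C.$$

*Let $W(0)=0$ and $W(t+1)=(1-\alpha(t))W(t)+\alpha(t)w(t)$. Then $W(t)/M(t)\to0$ with probability 1.*

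**Proof:** Let $Z(t)=W^2(t)/M^2(t)$. Since $M(t+1)\ge M(t)$,

$$Z(t+1)\le\Big((1-\alpha(t))\frac{W(t)}{M(t)}+\alpha(t)\frac{w(t)}{M(t)}\Big)^2.$$

In particular, every $Z(t)$ is integrable. The cross term has zero conditional mean, so

$$E[Z(t+1)\mid\mathcal F(t)]\le(1-\alpha(t))Z(t)+K\alpha^2(t).$$

Hence

$$Z(t)+\sum_{s<t}\alpha(s)Z(s)+K\Big(C-\sum_{s<t}\alpha^2(s)\Big)$$

is a nonnegative supermartingale, and it converges with probability 1. Its second and third terms are then bounded and monotone, so they converge, and therefore so does $Z(t)$. Since $\sum_s\alpha(s)Z(s)<\infty$ and $\sum_s\alpha(s)=\infty$, the limit of $Z(t)$ is zero. **q.e.d.**

We now apply the lemmas to Eq. (1), under Assumptions 2 and 3. Let $v$ be the vector in Assumption 5 or 6, and take $v=e$ for Theorem 2. Define

$$M(t)=\max\{1,\|x(0)\|_v,\dots,\|x(t)\|_v\}.$$

We split the iterates as $x(t)=y(t)+W(t)$, where $y(0)=x(0)$, $W(0)=0$, and

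$$y_i(t+1)=(1-\alpha_i(t))\,y_i(t)+\alpha_i(t)F_i(x^i(t)),\tag{3}$$

$$W_i(t+1)=(1-\alpha_i(t))\,W_i(t)+\alpha_i(t)w_i(t).\tag{4}$$

Lemma 2 applies to each $W_i$, with $K=A+B\max_jv_j^2$. Thus, with probability 1,

$$\|W(t)\|_v/M(t)\to0.\tag{5}$$

From here to the end of Section 6, we discard a null set and argue on a single sample path.

Let $\underline x$ and $\overline x$ be the componentwise lower and upper limits of $x(t)$. If $x(t)$ is bounded, then Eq. (5) says that $x(t)-y(t)\to0$. In that case, Lemma 1(b) applied to Eq. (3) gives

$$\liminf_{t\to\infty}F_i(x^i(t))\le\underline x_i\le\overline x_i\le\limsup_{t\to\infty}F_i(x^i(t)),\qquad\forall i.\tag{6}$$

## 4 Proof of Theorem 1

For $s\le t$, Eq. (2) gives $\|x^i(s)\|_v\le M(t)$, and hence $|F_i(x^i(s))|/v_i\le\beta M(t)+D$. Applying Lemma 1(a) to Eq. (3), we obtain

$$\|x(t)\|_v\le\max\{\|x(0)\|_v,\ \beta M(t)+D\}+\|W(t)\|_v.$$

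If $x(t)$ were unbounded, we would have $M(t)\to\infty$, and $\|x(t)\|_v=M(t)$ for infinitely many $t$. Dividing by $M(t)$ at those times and using Eq. (5) would give $1\le\beta$, a contradiction. **q.e.d.**

## 5 Proof of Theorem 2

Let $\epsilon>0$. By Assumption 1, we have $x^i(t)\le\overline x+\epsilon e$ for every $i$ and all large $t$. Equation (6) and monotonicity give $\overline x\le F(\overline x+\epsilon e)$. Letting $\epsilon\to0$, we obtain $\overline x\le F(\overline x)$.

Choose $r>0$ with $\overline x\le x^*+re$. Since $F$ is monotone and $F(x^*+re)\le x^*+re$,

$$\overline x\le F(\overline x)\le F(F(\overline x))\le\cdots\le x^*+re.$$

This sequence converges. By continuity its limit is a fixed point of $F$, and so equals $x^*$. Therefore $\overline x\le x^*$. The same argument with the inequalities reversed, and with $-e$ in place of $e$, gives $\underline x\ge x^*$. **q.e.d.**

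This use of upper and lower limits is a discrete counterpart of the method of relaxed limits for monotone numerical schemes [BS].

## 6 Proof of Theorem 3

Assumption 5 implies Assumption 6, with $D=(1+\beta)\|x^*\|_v$. By Theorem 1, the number $d=\limsup_t\|x(t)-x^*\|_v$ is finite and Eq. (6) holds. Assumption 1 gives $\limsup_t\|x^i(t)-x^*\|_v\le d$. Hence, by Eq. (6) and Assumption 5,

$$\limsup_{t\to\infty}\frac{|x_i(t)-x_i^*|}{v_i}\le\limsup_{t\to\infty}\frac{|F_i(x^i(t))-x_i^*|}{v_i}\le\beta d.$$

Maximizing over $i$ gives $d\le\beta d$, so $d=0$. **q.e.d.**

## 7 The Convergence of Q-Learning

Consider a Markov decision problem with a finite state space $S$, finite control sets $U(i)$, and discount factor $\beta\in[0,1]$. Using control $u$ at state $i$ incurs a random cost $c_{iu}$ of finite variance and leads to state $j$ with probability $p_{ij}(u)$. Let $V_i^*$ be the optimal expected total discounted cost from state $i$.

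When $\beta=1$, we suppose that state 1 is absorbing and cost-free. A stationary policy is *proper* if it leads to state 1 with probability 1 from every initial state. The standard hypothesis for this case is the following; it holds in particular when all stationary policies are proper.

**Assumption 7** *Some stationary policy is proper, and each stationary policy that is not proper has expected cost $+\infty$ from some initial state.*

We use one fact from dynamic programming, which is also taken as known in [T]; see [BT1, BT2]. If $\beta<1$, then $V^*$ is the unique solution in $\mathbb R^{S}$ of Bellman's equation

$$V_i=\min_{u\in U(i)}\Big\{E[c_{iu}]+\beta\sum_jp_{ij}(u)V_j\Big\},\qquad i\in S.\tag{7}$$

If $\beta=1$ and Assumption 7 holds, then $V^*$ is the unique solution with $V_1=0$.

Q-learning maintains a vector $Q$ indexed by the state–control pairs $(i,u)$. Write $m_j(Q)=\min_{u\in U(j)}Q_{ju}$. When $\beta=1$, the components $Q_{1u}$ are initialized at zero and remain there, so we omit them from the vector and set $m_1(Q)=0$. The algorithm is

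$$Q_{iu}(t+1)=(1-\alpha_{iu}(t))\,Q_{iu}(t)+\alpha_{iu}(t)\,f_{iu}(t,Q^{iu}(t)),\tag{8}$$

where $Q^{iu}(t)$ is a possibly outdated vector as in Eq. (2), and

$$f_{iu}(t,Q)=c_{iu}(t)+\beta\,m_{\sigma_{iu}(t)}(Q).$$

The initial vector, the stepsizes $\alpha_{iu}(t)\in[0,1]$, and the delays satisfy Assumptions 2(a) and 2(c). The sampled cost $c_{iu}(t)$ and the sampled successor $\sigma_{iu}(t)$ are $\mathcal F(t+1)$-measurable. Given $\mathcal F(t)$, the former is distributed as $c_{iu}$, and the latter equals $j$ with probability $p_{ij}(u)$. Samples for idle components may be thought of as drawn and discarded.

Equation (8) is an instance of Eq. (1), with

$$F_{iu}(Q)=E[c_{iu}]+\beta\sum_jp_{ij}(u)m_j(Q),\qquad w_{iu}(t)=f_{iu}(t,Q^{iu}(t))-F_{iu}(Q^{iu}(t)).$$

The noise has conditional mean zero and conditional variance at most $2\operatorname{Var}(c_{iu})+2\|Q^{iu}(t)\|_\infty^2$. Thus Assumption 2 holds.

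We next check Assumption 4. For every $r\ge0$,

$$Q\le Q'+re\quad\Longrightarrow\quad f_{iu}(t,Q)\le f_{iu}(t,Q')+r,\tag{9}$$

and the same implication holds for $F_{iu}$. This gives parts (a), (b), and (d). For part (c), suppose that $\beta<1$ or that Assumption 7 holds, and let

$$Q^*_{iu}=E[c_{iu}]+\beta\sum_jp_{ij}(u)V_j^*.$$

Equation (7) gives $m(Q^*)=V^*$, so $F(Q^*)=Q^*$. Conversely, if $F(Q)=Q$, then $m(Q)$ solves Eq. (7). Hence $m(Q)=V^*$ and $Q=F(Q)=Q^*$.

**Theorem 4** *Let the delays and stepsizes of the algorithm (8) satisfy Assumptions 1 and 3. Then $Q(t)\to Q^*$ with probability 1 in each of the following cases:*

*a) $\beta<1$;*

*b) $\beta=1$, $Q_{1u}(0)=0$ for all $u$, and all stationary policies are proper;*

*c) $\beta=1$, $Q_{1u}(0)=0$ for all $u$, and Assumption 7 holds.*

In [T], part (c) carries the further hypothesis that $Q(t)$ is bounded; the form above is due to [YB]. By Theorem 2, only boundedness remains to be proved, and we treat the three cases together. We first find two vectors that $F$ moves strictly up and strictly down. The construction is a device from the theory of monotone homogeneous mappings; see [GG].

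**Lemma 3** *If $F$ satisfies Assumption 4, there are vectors $a$ and $b$ such that $F(a)>a$ and $F(b)<b$, strictly in every component.*

**Proof:** Let $b^0=x^*+e$ and $b^{k+1}=F(b^k)$. By Assumption 4, this sequence is nonincreasing and bounded below by $x^*$, and its limit is the fixed point $x^*$. Choose $N\ge1$ with $b^N\le x^*+e/2$, and let $\delta=1/(2N)$, so that $b^N+N\delta e\le b^0$. Define, componentwise,

$$b=\min_{0\le k<N}(b^k+k\delta e).$$

For $0\le k<N$ we have $F(b)\le F(b^k+k\delta e)\le b^{k+1}+k\delta e$. Therefore

$$F(b)+\delta e\le\min_{1\le k\le N}(b^k+k\delta e)\le b.$$

The mapping $x\mapsto-F(-x)$ also satisfies Assumption 4, and the same construction applied to it produces $-a$. **q.e.d.**

**Lemma 4** *In each case of Theorem 4, the sequence $Q(t)$ is bounded with probability 1.*

**Proof:** Take $b$ from Lemma 3, and run the algorithm with its argument frozen at $b$:

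$$Y(0)=b,\qquad Y_{iu}(t+1)=(1-\alpha_{iu}(t))\,Y_{iu}(t)+\alpha_{iu}(t)f_{iu}(t,b).$$

The input $f_{iu}(t,b)$ is the constant $F_{iu}(b)$ plus noise with zero conditional mean and bounded conditional variance. Lemma 1(b), together with Lemma 2 for $M(t)\equiv1$, shows that $Y(t)\to F(b)$ with probability 1. Hence $Y(t)\le b$ for all large $t$.

Let $R(t)$ be the smallest $r\ge0$ such that $Q(s)\le b+re$ for all $s\le t$. The difference $Q_{iu}-Y_{iu}$ obeys the recursion of Lemma 1. Its initial value is at most $R(t)$. By Eq. (9), so are its inputs $f_{iu}(s,Q^{iu}(s))-f_{iu}(s,b)$ for $s\le t$. Lemma 1(a) then gives, for all large $t$,

$$Q(t+1)\le Y(t+1)+R(t)e\le b+R(t)e.$$

Thus $R(t+1)=R(t)$ for all large $t$, and $Q(t)$ is bounded above.

For the lower bound, freeze the argument at $a$, and let $R(t)$ be the smallest $r\ge0$ such that $Q(s)\ge a-re$ for all $s\le t$. The same steps give $Q(t+1)\ge a-R(t)e$ for all large $t$, so this $R(t)$ is also eventually constant. **q.e.d.**

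Theorem 4 now follows from Theorem 2.

## 8 Concluding Remarks

In the proofs of Theorems 1–3, randomness enters only through Eq. (5). Their conclusions therefore hold for any noise model in which that relation can be verified. Assumption 1 is not used in the proof of Theorem 1.

The proof of Theorem 4 needs neither a weighted norm for proper policies nor a sign condition on the costs. Lemma 4 does rely on the fact that each *sampled* mapping satisfies Eq. (9). The general model of Section 2 has no such structure, so our argument does not remove the boundedness hypothesis from Theorem 2.
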